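\documentclass[12pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Du--Benner Error Bounds for Frequency-dependent Balanced Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the error bounds of Du and Benner for \emph{frequency-dependent balanced truncation}. On a frequency interval, the error equals the ordinary truncation error of an extended system times a scalar quadratic, plus an explicit term linear in the frequency. This identity yields a bound at least as sharp as the interval-type bound, without the Generalized KYP Lemma. We assume only what the original formulas require: the balanced Gramian is positive definite, and the extended and reduced models are defined. For a Hurwitz original system the reduced transfer function is stable. The reduced state matrix is Hurwitz if the last retained singular value exceeds the first discarded one, and an example shows that this condition cannot be dropped. The single-frequency bound follows from a change of variable. The classical facts on balanced truncation that we use are proved as well.
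\end{abstract}

\section{Introduction and Problem Formulations}

Consider a continuous-time linear system and its transfer function
\begin{equation}\label{sys}
\dot x=Ax+Bu,\quad y=Cx+Du,\qquad G(s)=C(sI-A)^{-1}B+D,
\end{equation}
with $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$, $C\in\mathbb C^{p\times n}$ and $D\in\mathbb C^{p\times m}$. Finite-frequency model reduction asks for a system $G_r=(A_r,B_r,C_r,D_r)$ with $r<n$ states for which
\begin{equation}\label{index}
\|G(\jmath\omega)-G_r(\jmath\omega)\|,\qquad \omega\in[\varpi_1,\varpi_2],
\end{equation}
is small. Three lines of earlier work are relevant.

(1) \emph{Standard balanced truncation.} The method goes back to Moore \cite{Moore}. Pernebo and Silverman \cite{PS} studied the stability of the truncation, and Enns \cite{Enns} and Glover \cite{Glover} bounded its error over the entire frequency (EF) range. See \cite{ZDG} for a textbook account and \cite{Redmann} for a short time-domain proof of the bound.

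(2) \emph{Frequency-oriented variants.} Frequency weights \cite{Enns}, singular perturbation approximation \cite{LA} and frequency-limited Gramians \cite{GJ} adapt balancing to a part of the frequency axis.

(3) \emph{Frequency-dependent balanced truncation} (FDBT). Du and Benner \cite{DB} attach an extended system to (\ref{sys}), truncate it in balanced coordinates, and undo the extension. Their main result, \cite[Theorem 4.4]{DB}, bounds (\ref{index}) on a prescribed interval. A companion result, \cite[Theorem 3.7]{DB}, treats a single frequency (SF). Both proofs dilate the error system, construct two Lyapunov variables, and verify the block matrix inequality of the Generalized KYP Lemma \cite{IH}. In the interval case the verification is only sketched. The same lemma underlies their related method \cite{DB2}, which produces different reduced models. We know of no other proof of the interval-type bound. We refer throughout to the arXiv text \cite{DB}, and have not compared it with the later journal article \cite{BDYY}.

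We prove both theorems directly. The main step is the following identity for interval-type FDBT. Let $d$ be the half-width of the interval, and let $t\in[-1,1]$ be the normalized frequency. Then
\begin{equation}\label{key}
G-G_r=(1-t^2)(\hat G-\hat G_r)-\frac{\jmath t}{d}\,(\hat C\hat B-\hat C_r\hat B_r),
\end{equation}
where hats mark the extended system and its ordinary truncation. The identity comes from dividing a quadratic polynomial by a linear one. Taking norms gives an explicit error bound, and one test vector per discarded state shows that this bound does not exceed that of \cite{DB}. No dilated error system, Lyapunov variables or KYP-type result are needed.

One statement of \cite{DB} needs qualification. Stability preservation is asserted there with no condition on the singular values. We prove it in that generality for input-output stability and for Lyapunov stability. For Hurwitz stability it is false in that generality (Example \ref{ex-tie}), and we prove it under the usual gap condition.

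Section II proves the two classical facts that we use. Section III treats the single-frequency theorem. Section IV, which does not depend on Section III, treats the interval theorem. Section V gives two examples, and Section VI concludes.

\medskip
\noindent\textbf{Notations}: $\|\cdot\|$ is the Euclidean norm or the largest singular value, and $\|\cdot\|_\infty$ is its supremum over the imaginary axis, possibly infinite. As in \cite{DB}, $\He(P)=(P+P^*)/2$ and $Z_k=[I_k\ \ 0]\in\mathbb C^{k\times n}$. The coordinate vectors are $e_i$. Blocks of size zero are omitted. A difference of transfer functions is regarded as a rational matrix, with its removable singularities filled in.

\section{Fundamental Tools}

Call a realization $\hat G=(\hat A,\hat B,\hat C,\hat D)$ \emph{balanced}, with Gramian $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$, if $\sigma_1\ge\dots\ge\sigma_n\ge0$ and
\[
\hat A\Sigma+\Sigma\hat A^*+\hat B\hat B^*=0,\qquad
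\hat A^*\Sigma+\Sigma\hat A+\hat C^*\hat C=0 .
\]
Its truncations are
\[
\hat G_k=(\hat A_k,\hat B_k,\hat C_k,\hat D)=(Z_k\hat AZ_k^T,\ Z_k\hat B,\ \hat CZ_k^T,\ \hat D),\qquad \Sigma_k=Z_k\Sigma Z_k^T .
\]
For real $\omega$ and $Y=\jmath\omega I-\hat A_k$, the leading blocks of the two Lyapunov equations read
\begin{equation}\label{lyap}
Y\Sigma_k+\Sigma_kY^*=\hat B_k\hat B_k^*,\qquad Y^*\Sigma_k+\Sigma_kY=\hat C_k^*\hat C_k .
\end{equation}
Both lemmas below are classical. The first proof is the usual partitioned-inverse argument \cite{Enns,ZDG}, applied to one state at a time. The second condenses the argument of \cite{PS}.

\begin{lemma}[Enns \cite{Enns}, Glover \cite{Glover}]\label{lem-bt}
For a balanced realization, $\|\hat G-\hat G_r\|_\infty\le2\sum_{i>r}\sigma_i$.
\end{lemma}

\begin{IEEEproof}
It suffices to show $\|\hat G_k-\hat G_{k-1}\|_\infty\le2\sigma_k$. By continuity we may ignore the finitely many $\omega$ for which $\jmath\omega$ is an eigenvalue of $\hat A_k$ or $\hat A_{k-1}$. Put $\Phi=(\jmath\omega I-\hat A_k)^{-1}$ and $\rho=e_k^*\Phi e_k$, which is nonzero by Cramer's rule. Block inversion gives
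\[
\Phi-\diag\big((\jmath\omega I-\hat A_{k-1})^{-1},0\big)=\rho^{-1}\Phi e_ke_k^*\Phi ,
\]
so $(\hat G_k-\hat G_{k-1})(\jmath\omega)=\rho^{-1}(\hat C_k\Phi e_k)(e_k^*\Phi\hat B_k)$. By (\ref{lyap}),
\[
\|\hat C_k\Phi e_k\|^2=e_k^*(\Sigma_k\Phi+\Phi^*\Sigma_k)e_k=2\sigma_k\re\rho ,
\]
and likewise $\|e_k^*\Phi\hat B_k\|^2=2\sigma_k\re\rho$. The difference therefore has norm $2\sigma_k\re\rho/|\rho|\le2\sigma_k$.
\end{IEEEproof}

\begin{lemma}[Pernebo and Silverman \cite{PS}]\label{lem-st}
For a balanced realization with $\hat A$ Hurwitz and $\Sigma>0$, the system $\dot x=\hat A_rx$ is Lyapunov stable. If $\sigma_r>\sigma_{r+1}$, then $\hat A_r$ is Hurwitz.
\end{lemma}

\begin{IEEEproof}
The first claim follows from $\hat A_r^*\Sigma_r+\Sigma_r\hat A_r\le0$. Suppose that $\hat A_r$ has an eigenvalue $\jmath\omega$. Put $Y=\jmath\omega I-\hat A$ and $E=\operatorname{span}(e_1,\dots,e_r)$, so that $\mathcal V=\{x\in E:Yx\perp E\}$ is nonzero. For $x\in\mathcal V$, use (\ref{lyap}) with $k=n$ twice:
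\begin{align*}
\|\hat Cx\|^2&=2\re (x^*\Sigma Yx)=0,&&\text{hence } Y^*\Sigma x=-\Sigma Yx;\\
\|\hat B^*\Sigma x\|^2&=-2\re (x^*\Sigma^3Yx)=0,&&\text{hence } Y\Sigma^2x=-\Sigma Y^*\Sigma x=\Sigma^2Yx .
\end{align*}
Thus $\Sigma^2$ maps $\mathcal V$ into itself and has an eigenvector $x\in\mathcal V\subset E$. As $Y$ is invertible, $Yx\in E^\perp$ is an eigenvector of $\Sigma^2$ with the same eigenvalue. This forces $\sigma_r=\sigma_{r+1}$.
\end{IEEEproof}

\section{Frequency-dependent Balanced Truncation at a Single Frequency}

Here the extension is a change of variable that fixes the chosen frequency, so Lemma \ref{lem-bt} applies directly.

\begin{definition}[SF-type extended system \cite{DB}]\label{def-sf}
Let $\varpi\in\mathbb R$, $\epsilon>0$ and $X=\jmath\varpi I-A$, and suppose that $R=\epsilon(\epsilon I+X)^{-1}$ exists. The SF-type extended system of (\ref{sys}) is
\[
\hat G=(\jmath\varpi I-RX,\ RB,\ CR,\ D+\epsilon^{-1}CRB).
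\]
\end{definition}

Du and Benner observed that $G$ and $\hat G$ are related by a M\"obius map \cite[Proposition 3.2]{DB}. We need the relation in the following form.

\begin{proposition}\label{prop-mob}
As rational functions of $z$, $\ \hat G(\jmath\varpi+z)=G\big(\jmath\varpi+\frac{\epsilon z}{\epsilon+z}\big)$.
\end{proposition}

\begin{IEEEproof}
Since $R$ commutes with $X$ and $RX+\epsilon R=\epsilon I$,
\[
\epsilon^{-1}R+R(zI+RX)^{-1}R=\frac{\epsilon+z}{\epsilon}\,(zR^{-1}+X)^{-1}=\Big(\frac{\epsilon z}{\epsilon+z}I+X\Big)^{-1}.
\]
Multiply by $C$ on the left and by $B$ on the right, and add $D$.
\end{IEEEproof}

\begin{theorem}[SF-type FDBT; Theorem 3.7 of \cite{DB}]\label{thm-sf}
Let the extended system of Definition \ref{def-sf} be balanced. Put $Y=\jmath\varpi I-\hat A_r$, suppose that $R_r=I-Y/\epsilon$ is invertible, and define $G_r$ by
\[
A_r=\jmath\varpi I-YR_r^{-1},\quad B_r=R_r^{-1}\hat B_r,\quad C_r=\hat C_rR_r^{-1},\quad D_r=\hat D-\epsilon^{-1}C_rR_rB_r .
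\]
Then the following bounds hold.

\noindent 1). $\|(G-G_r)(\jmath\varpi)\|\le2\sum_{i>r}\sigma_i$.

\noindent 2). $\|G-G_r\|_\infty\le2\sum_{i>r}\sigma_i+\|G-\hat G\|_\infty+\|G_r-\hat G_r\|_\infty$.
\end{theorem}

\begin{IEEEproof}
We have $\epsilon I+\jmath\varpi I-A_r=\epsilon R_r^{-1}$. Hence $G_r$ is the reduced model of \cite{DB}, and its extended system is $\hat G_r$. Apply Proposition \ref{prop-mob} to $G$ and $G_r$, subtract, and let $z\to0$. This gives $(G-G_r)(\jmath\varpi)=(\hat G-\hat G_r)(\jmath\varpi)$, so 1) follows from Lemma \ref{lem-bt}. As in \cite{DB}, 2) follows from that lemma and the triangle inequality.
\end{IEEEproof}

\section{Frequency-dependent Balanced Truncation over a Frequency Interval}

We recall the construction and its error constants, prove two propositions, and deduce the theorem. Fix $\varpi_1<\varpi_2$, and put $\varpi_c=(\varpi_1+\varpi_2)/2$ and $d=(\varpi_2-\varpi_1)/2$. In this section $X=\jmath\varpi_cI-A$, so that
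\[
(\jmath\varpi_1I-A)(\jmath\varpi_2I-A)=X^2+d^2I .
\]

\begin{definition}[Interval-type extended system \cite{DB}]\label{def-int}
Let $M$ be the principal square root of $d^2(X^2+d^2I)^{-1}$, and let $N=X(X^2+d^2I)^{-1}$. The interval-type extended system of (\ref{sys}) is
\[
\hat G=(\hat A,\hat B,\hat C,\hat D)=(A,\ MB,\ CM,\ D+CNB).
\]
\end{definition}

These matrices exist when $A$ is Hurwitz, because $x^2+d^2\notin(-\infty,0]$ for $\re x>0$. The principal square root of a matrix is a polynomial in that matrix. So $M$ commutes with $X$, and
\begin{equation}\label{MN}
M^{-2}=I+X^2/d^2,\qquad M^{-1}NM^{-1}=X/d^2 .
\end{equation}
We write $X_k,M_k,N_k$ for the matrices formed in the same way from $\hat A_k$.

\begin{definition}[Interval-type error constants \cite{DB}]\label{def-eta}
Let $\hat G$ be balanced with $\Sigma>0$. Put
\[
U_i=\begin{bmatrix}\hat B_{i-1}&\sigma_i\Sigma_{i-1}^{-1}\hat C_{i-1}^*\\ \hat B_i&-\sigma_i\Sigma_i^{-1}\hat C_i^*\end{bmatrix},\quad
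V_i=\begin{bmatrix}-\hat C_{i-1}^*&-\sigma_i\Sigma_{i-1}^{-1}\hat B_{i-1}\\ \hat C_i^*&-\sigma_i\Sigma_i^{-1}\hat B_i\end{bmatrix},\quad
J=\begin{bmatrix}0&I_m\\ I_p&0\end{bmatrix},
\]
\[
K_i=d^{-2}\,V_i^*\diag(X_{i-1},X_i)\,U_i,\qquad
\eta_i=\big\|4\sigma_i^2I-\sigma_i\He(K_iJ)\big\| .
\]
\end{definition}

\begin{remark}
These are the objects of \cite{DB} in shorter notation. There $\eta_i$ is written with a product $\mathcal C_{ei}\mathcal N_{ei}\mathcal B_{ei}$ of dilated matrices, which is
\[
V_i^*\diag\big(M_{i-1}^{-1}N_{i-1}M_{i-1}^{-1},\ M_i^{-1}N_iM_i^{-1}\big)\,U_i=K_i
\]
by (\ref{MN}). The factor written there as $\He([0\ I]^T2\sigma_i[I\ 0])$ is $\sigma_iJ$. For $p\ne m$ we size its identity blocks as in the dilated system of \cite{DB}. The feedthrough terms in Definition 4.1 and Theorem 4.4 of \cite{DB} are misprinted, and we follow the formulas in Algorithm 2 of that paper.
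\end{remark}

\begin{proposition}\label{prop-id}
For the extended system of Definition \ref{def-int} and $\omega=\varpi_c+td$,
\[
G(\jmath\omega)=\hat D+(1-t^2)\big(\hat G(\jmath\omega)-\hat D\big)-\frac{\jmath t}{d}\,\hat C\hat B .
\]
\end{proposition}

\begin{IEEEproof}
Put $Y=\jmath\omega I-A=X+\jmath tdI$. Then $X^2+d^2I=(X-\jmath tdI)Y+(1-t^2)d^2I$, so (\ref{MN}) gives
\[
M^{-1}(Y^{-1}-N)M^{-1}=\frac{(X^2+d^2I)Y^{-1}-X}{d^2}=(1-t^2)Y^{-1}-\frac{\jmath t}{d}I .
\]
Multiply by $\hat C=CM$ on the left and by $\hat B=MB$ on the right.
\end{IEEEproof}

When $\hat G$ is balanced, the diagonal entries of the Lyapunov equations show that the $i$th column of $\hat C$ and the $i$th row of $\hat B$ have the same norm. We denote it by $\beta_i$:
\begin{equation}\label{beta}
\beta_i^2=\|\hat Ce_i\|^2=\|\hat B^*e_i\|^2=-2\sigma_i\re (e_i^*Ae_i).
\end{equation}

\begin{proposition}\label{prop-eta}
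The constants of Definition \ref{def-eta} satisfy $\eta_i\ge4\sigma_i^2+\beta_i^4/d^2$.
\end{proposition}

\begin{IEEEproof}
Choose unit vectors $u,v$ with $\hat Ce_i=\beta_iu$ and $\hat B^*e_i=\beta_iv$. Put
\[
\xi=\begin{bmatrix}u\\-v\end{bmatrix},\qquad f=\hat C_i^*u,\qquad g=\hat B_iv,\qquad S=\sigma_i\Sigma_i^{-1}.
\]
With a prime denoting deletion of the last entry,
\[
V_i\xi=\begin{bmatrix}-(f-Sg)'\\ f+Sg\end{bmatrix},\qquad
U_iJ\xi=-\begin{bmatrix}(g-Sf)'\\ g+Sf\end{bmatrix}.
\]
Each of $f,g,Sf,Sg$ has last entry $\beta_i$, so the deleted entries are zero. Since $X_{i-1}$ is the leading block of $X_i$, it follows that
\begin{align*}
-d^2\,\xi^*K_iJ\xi&=(f+Sg)^*X_i(g+Sf)-(f-Sg)^*X_i(g-Sf)\\
&=2f^*X_iSf+2g^*SX_ig .
\end{align*}
By (\ref{lyap}) with $Y=X_i$, the real part of this is
\[
\sigma_i\|\hat C_i\Sigma_i^{-1}f\|^2+\sigma_i\|\hat B_i^*\Sigma_i^{-1}g\|^2 .
\]
Now $\|\hat C_i\Sigma_i^{-1}f\|\ge u^*\hat C_i\Sigma_i^{-1}f=f^*\Sigma_i^{-1}f\ge\beta_i^2/\sigma_i$, and likewise $\|\hat B_i^*\Sigma_i^{-1}g\|\ge g^*\Sigma_i^{-1}g\ge\beta_i^2/\sigma_i$. As $\|\xi\|^2=2$, we conclude that
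\[
\eta_i\ge4\sigma_i^2-\tfrac12\sigma_i\re(\xi^*K_iJ\xi)\ge4\sigma_i^2+\beta_i^4/d^2 ,
\]
as claimed.
\end{IEEEproof}

\begin{theorem}[Interval-type FDBT; cf.\ Theorem 4.4 of \cite{DB}]\label{thm-int}
Let the extended system of Definition \ref{def-int} be balanced with $\Sigma>0$, and let $0\le r<n$. Suppose that $M_r$ exists, so that the reduced model $G_r$ is defined by
\begin{equation}\label{red}
A_r=\hat A_r,\quad B_r=M_r^{-1}\hat B_r,\quad C_r=\hat C_rM_r^{-1},\quad D_r=\hat D-C_rN_rB_r .
\end{equation}

\noindent 1). If $A$ is Hurwitz, then $\dot x=A_rx$ is Lyapunov stable and every pole of the transfer function $G_r$ has negative real part. If moreover $\sigma_r>\sigma_{r+1}$, then $A_r$ is Hurwitz.

\noindent 2). For all $\omega\in[\varpi_1,\varpi_2]$,
\begin{equation}\label{bound}
\|(G-G_r)(\jmath\omega)\|\ \le\ \sum_{i=r+1}^n\sqrt{4\sigma_i^2+\beta_i^4/d^2}\ \le\ \sum_{i=r+1}^n\sqrt{\eta_i}.
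\end{equation}

\noindent 3). $\|G-G_r\|_\infty\le2\sum_{i>r}\sigma_i+\|G-\hat G\|_\infty+\|G_r-\hat G_r\|_\infty$.
\end{theorem}

\begin{IEEEproof}
By (\ref{red}), the extended system of $G_r$ is $\hat G_r$. Applying Proposition \ref{prop-id} to $G$ and $G_r$ and subtracting gives (\ref{key}). By (\ref{beta}), the matrix $\hat C\hat B-\hat C_r\hat B_r=\sum_{i>r}(\hat Ce_i)(e_i^*\hat B)$ has norm at most $\sum_{i>r}\beta_i^2$. Lemma \ref{lem-bt} therefore yields, for every real $\omega=\varpi_c+td$,
\begin{equation}\label{point}
\|(G-G_r)(\jmath\omega)\|\le\sum_{i>r}\Big(2\sigma_i\,|1-t^2|+\frac{\beta_i^2}{d}\,|t|\Big).
\end{equation}

\noindent 1). Lemma \ref{lem-st} gives the claims about $A_r$, and so excludes poles of $G_r$ with positive real part. Neither $G$ nor, by (\ref{point}), $G-G_r$ has a pole on the imaginary axis. Hence $G_r$ has none there.

\noindent 2). For $|t|\le1$ we have $(1-t^2)^2+t^2\le1$. The Cauchy--Schwarz inequality, applied to each summand of (\ref{point}), gives the first inequality in (\ref{bound}). Proposition \ref{prop-eta} gives the second.

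\noindent 3). This is Lemma \ref{lem-bt} combined with the triangle inequality.
\end{IEEEproof}

\begin{remark}
If $A$ is Hurwitz and $\sigma_r>\sigma_{r+1}$, then $M_r$ exists automatically, by Lemma \ref{lem-st}. The error bounds need no gap between singular values, and they do not require the models of intermediate order to be defined.
\end{remark}

\begin{remark}
Definition \ref{def-eta} and Proposition \ref{prop-eta} serve only to recover the constants of \cite{DB}. By (\ref{beta}), the middle expression in (\ref{bound}) can be read off from $d$ and the diagonals of $\Sigma$ and $A$. At the two endpoints of the interval, (\ref{key}) shows that the error is exactly $\|\hat C\hat B-\hat C_r\hat B_r\|/d$.
\end{remark}

\section{Examples}

\begin{example}[Sharpness]
Let $(A,B,C,D)=(-1,1,1,0)$, take the interval $[-d,d]$, and let $r=0$. Then $X=1$ and $\beta_1^2=2\sigma_1=d^2/(1+d^2)$, and
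\[
K_1J=\frac{\beta_1^2}{d^2}\begin{bmatrix}-1&1\\1&-1\end{bmatrix},\qquad
\eta_1=4\sigma_1^2+\frac{\beta_1^4}{d^2}=\frac{d^2}{1+d^2}.
\]
So Proposition \ref{prop-eta} holds with equality. The reduced model is the constant $1/(1+d^2)$, and its error at $\omega=\pm d$ is $d/(1+d^2)$. The ratio of this error to $\sqrt{\eta_1}$ tends to $1$ as $d\to0$. Hence the bounds in (\ref{bound}) cannot be multiplied by a universal constant less than $1$.
\end{example}

\begin{example}[Equal singular values]\label{ex-tie}
Take the interval $[-1,1]$ and
\[
A=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad \hat B=\hat C^*=\begin{bmatrix}0\\ \sqrt2\end{bmatrix},\qquad B=M^{-1}\hat B,\quad C=\hat CM^{-1},\quad D=0 .
\]
The matrix $A$ is Hurwitz, and the extended system is balanced with $\Sigma=I$. For $r=1$ we get $A_r=0$ and $M_r=1$. The reduced model is thus defined, but its state matrix is not Hurwitz. Its transfer function is constant, in agreement with part 1) of Theorem \ref{thm-int}.
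\end{example}

\section{Conclusions and Future Work}

Both error bounds of Du and Benner follow from exact relations between the FDBT error and the ordinary truncation error of the extended system. In the single-frequency method the two errors coincide at the chosen frequency. In the interval method they are linked by (\ref{key}), which also gives the pointwise bound (\ref{point}) and the exact error at the endpoints. A natural next question is whether division by a polynomial of higher degree gives useful bounds on a union of intervals.

\begin{thebibliography}{99}

\bibitem{Moore} B.~C. Moore, ``Principal component analysis in linear systems: Controllability, observability, and model reduction,'' \emph{IEEE Trans. Automat. Control}, vol.~26, pp.~17--32, 1981.

\bibitem{PS} L.~Pernebo and L.~M. Silverman, ``Model reduction via balanced state space representations,'' \emph{IEEE Trans. Automat. Control}, vol.~27, pp.~382--387, 1982.

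\bibitem{Enns} D.~F. Enns, ``Model reduction with balanced realizations: An error bound and a frequency weighted generalization,'' in \emph{Proc. 23rd IEEE Conf. Decision and Control}, 1984, pp.~127--132.

\bibitem{Glover} K.~Glover, ``All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds,'' \emph{Int. J. Control}, vol.~39, pp.~1115--1193, 1984.

\bibitem{ZDG} K.~Zhou, J.~C. Doyle and K.~Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.

\bibitem{Redmann} M.~Redmann, ``An $L^2_T$-error bound for time-limited balanced truncation,'' arXiv:1907.05478, 2019.

\bibitem{LA} Y.~Liu and B.~D.~O. Anderson, ``Singular perturbation approximation of balanced systems,'' \emph{Int. J. Control}, vol.~50, pp.~1379--1405, 1989.

\bibitem{GJ} W.~Gawronski and J.-N. Juang, ``Model reduction in limited time and frequency intervals,'' \emph{Int. J. Systems Sci.}, vol.~21, pp.~349--376, 1990.

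\bibitem{DB} X.~Du and P.~Benner, ``Balanced truncation of linear time-invariant systems over finite-frequency ranges,'' arXiv:1602.04402, 2016.

\bibitem{IH} T.~Iwasaki and S.~Hara, ``Generalized KYP lemma: Unified frequency domain inequalities with design applications,'' \emph{IEEE Trans. Automat. Control}, vol.~50, pp.~41--59, 2005.

\bibitem{DB2} X.~Du and P.~Benner, ``Finite-frequency model order reduction of linear systems via parameterized frequency-dependent balanced truncation,'' arXiv:1602.04408, 2016.

\bibitem{BDYY} P.~Benner, X.~Du, G.~Yang and D.~Ye, ``Balanced truncation of linear time-invariant systems over finite-frequency ranges,'' \emph{Adv. Comput. Math.}, vol.~46, 2020.

\end{thebibliography}

\end{document}
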